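# BOREL SUMMATION OF WIDE CORRELATORS IN GAUSSIAN ORTHOGONAL, UNITARY, SYMPLECTIC AND GENERAL β ENSEMBLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Gaussian β ensemble with limiting spectrum $[-2,2]$. For every $\beta>0$ and every $k$, we prove that the $1/N$ expansion of the connected $k$-point Green's function is Borel summable when all energies satisfy $\operatorname{Re}z_j>2$, $\operatorname{Im}z_j>0$. The Borel sum is the exact correlator for every $N\ge1$. With a tilted ray of integration, the same holds at energies $z_j+i0$ with $z_j>2$, and for the one-point function at every complex $|z|>2$. For real $z>2$ we express the one-point coefficients of order two and higher as integrals of level densities over the matrix size, and obtain their large-order behaviour with explicit constants.

## 1 Introduction

Wide correlators of random matrices have been studied closely since their universality was found by Ambjørn, Jurkiewicz and Makeenko [1] and by Brézin and Zee [2]. Itoi, Mukaida and Sakamoto [3] obtained their first terms in the Gaussian orthogonal (GOE), unitary (GUE) and symplectic (GSE) ensembles with bosonic replicas. They place the energies outside the spectrum, keep one of two saddle points, and expand around it in $1/N$. Continued into the spectrum, such an expansion misses the oscillations on the scale of the level spacing [4]. We ask whether anything has already been lost outside the spectrum. Does the series around the single saddle point sum to the exact correlator?

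The expansion exists to all orders for every $\beta$ [5], and its coefficients can be computed recursively [6]. These results do not control exponentially small terms. The results on summability that we know concern vector models [7] or unitary symmetry. In the unitary class there are factorial bounds on coefficients [8], numerical resummations at finite $N$ [9], and Borel analyses based on determinantal formulae and linear differential equations [10, 11]. The GUE is within reach of those methods, so our contribution concerns $\beta\ne2$.

In this paper we study, for any $\beta>0$, the eigenvalue distribution
$$
P(x)\propto\prod_{i<j}|x_i-x_j|^\beta\exp\Big(-\frac{\beta N}4\sum_{i=1}^Nx_i^2\Big),\qquad \alpha\equiv\frac2\beta,\quad b\equiv\frac\beta2,\tag{1}
$$
and write $\operatorname{Tr}F(H)=\sum_iF(x_i)$. The cases $\beta=1,2,4$ are those of [3], with the GOE matrix multiplied by $\sqrt2$ and each Kramers pair of the GSE counted once. The joint cumulant of the variables $N^{-1}\operatorname{Tr}(z_j-H)^{-1}$, its expansion and its Borel transform are denoted by
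$$
G_C(z_1,\dots,z_k)\sim\sum_{g\ge0}G^{(g)}N^{-g},\qquad B(\zeta)=\sum_{g\ge0}G^{(g)}\frac{\zeta^g}{g!}.\tag{2}
$$
A real energy $z$ means $z+i0$. We put $y=\sqrt{z^2-4}$, with $y\sim z$ at infinity, and $w=(z-y)/2$.

We show that $G_C=N\int e^{-N\zeta}B(\zeta)\,d\zeta$ along a suitable ray for every $N\ge1$, provided the energies satisfy the angular condition (14) with $|\psi|<\pi/2$. This covers all families with $\operatorname{Re}z_j>2$ and $\operatorname{Im}z_j\ge0$. The main step is an estimate that is uniform in *complex* $N$. It holds because, along a suitable direction, all the $1/N$ terms of the loop equations form a skew-symmetric operator.

We prove this estimate in section 2 and the summability in section 3. Section 4 gives the large-order behaviour of the one-point function for real $z>2$, and section 5 specializes it to the three classical ensembles.

## 2 Gaussian ensembles of complex size

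### 2.1 Definition

Let $f(t)=\frac1{2\pi}\int_{-2}^2e^{tx}\sqrt{4-x^2}\,dx$. It satisfies
$$
|f(t)|\le e^{2|\operatorname{Re}t|},\qquad |f^{(a)}(0)|\le2^a,\qquad f'(t)=\int_0^tf(s)f(t-s)\,ds .
$$
For a list $T=(t_1,\dots,t_k)$ define
$$
M(T)=\langle O\rangle,\qquad O=\prod_{j=1}^k\big(\operatorname{Tr}e^{t_jH}-Nf(t_j)\big),\qquad M(\emptyset)=1 .
$$
This function is entire and symmetric, and it vanishes when some $t_j=0$.

We integrate the total derivative $\sum_i\partial_{x_i}(e^{tx_i}OP)$ and use $(e^{tx}-e^{tx'})/(x-x')=\int_0^te^{sx+(t-s)x'}ds$. With $\hbar=1/N$, this gives the loop equation
$$
\begin{aligned}
\partial_tM(t,T)={}&2\int_0^tf(t-s)M(s,T)\,ds+(\alpha-1)tf(t)M(T)+\alpha\sum_jt_jf(t+t_j)M(T\setminus t_j)\\
&+\hbar\Big[\int_0^tM(s,t-s,T)\,ds+(\alpha-1)tM(t,T)+\alpha\sum_jt_jM(t+t_j,T\setminus t_j)\Big].
\end{aligned}\tag{3}
$$

Equation (3) expresses each derivative of $M$ at the origin, of total order $D$, through derivatives of order at most $D-2$. By induction, each is a real polynomial in $\hbar$. We use these polynomials to define $M(T;\hbar)$ for complex $\hbar$. Symmetry, vanishing at $t_j=0$ and eq. (3) persist, since they are polynomial identities valid at every $\hbar=1/N$.

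To see that the Taylor series converges, let $\mu_D$ be the largest modulus of a derivative of total order $D$ at the origin, over all $k$. Equation (3) gives
$$
\mu_D\le K_0D\max_{a\ge0}2^a\mu_{D-2-a},\qquad K_0=C(1+|\hbar|),
$$
where $C\ge4$ depends only on $\alpha$. Since $\mu_0=1$ and $\mu_1=0$, induction yields $\mu_D\le(K_0D)^{D/2}$. Every monomial contains every $t_j$. Hence, with $L=\sum|t_j|$,
$$
|M(T)|\le\prod_j|t_j|\sum_{p\ge0}\big(K_0(k+p)\big)^{(k+p)/2}\frac{L^p}{p!}.
$$
Now use $(k+p)^{k+p}\le6^{k+p}k!\,p!$ and $\sum_pX^{p/2}/\sqrt{p!}\le2e^X$. With $K=6K_0$ we obtain
$$
|M(T;\hbar)|\le2\sqrt{k!}\,K^{k/2}e^{KL^2}\prod_j|t_j|.\tag{4}
$$
Thus $M$ is entire in $(T,\hbar)$.

Substitution in (3) also gives the familiar duality between $\beta$ and $4/\beta$ (see [6]):
$$
M_\beta(T;\hbar)=(-\alpha)^kM_{4/\beta}(T;-\alpha\hbar).\tag{5}
$$

### 2.2 Uniform estimate

The growth $e^{KL^2}$ in (4) is too fast for a Laplace transform. We improve it on the rays $t_j=\omega\ell_j$, $\ell_j>0$, assuming
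$$
|\omega|=1,\qquad \hbar\omega^2\in i\mathbb R,\qquad r=2|\operatorname{Re}\omega|+\delta,\quad\delta>0.\tag{6}
$$

On sequences $\Psi=(\Psi_k)_{k\ge0}$ of symmetric functions on $\mathbb R_+^k$, introduce the inner product
$$
(\Phi,\Psi)=\sum_{k\ge0}\frac1{k!\,\alpha^k}\int\overline{\Phi_k}\,\Psi_k\prod_j\frac{d\ell_j}{\ell_j}.
$$
For $s>0$ let $(J_s\Psi)_k(\ell)=\Psi_{k+1}(s,\ell)$. These operators commute. The adjoint of $J(v)=\int_0^\infty v(s)J_s\,ds$ is
$$
(J(v)^*\Psi)_k(\ell)=\alpha\sum_j\ell_j\overline{v(\ell_j)}\,\Psi_{k-1}(\ell\setminus\ell_j).
$$
Expanding the square gives
$$
\|J(v)^*\Psi\|^2=\|J(v)\Psi\|^2+\alpha\|\Psi\|^2\int_0^\infty s|v(s)|^2ds.\tag{7}
$$

Fix a cutoff $\Lambda$, write $L=\sum\ell_j$, and take
$$
\Psi_k(\ell)=\mathbf 1_{L<\Lambda}\,e^{-rL}M(\omega\ell),\qquad \mathcal E=\int_0^\infty\|J_s\Psi\|^2ds=\alpha(\Psi,L\Psi).
$$
We have $\int_{L<\Lambda}\prod_j\ell_j\,d\ell_j=\Lambda^{2k}/(2k)!$. Together with (4), this shows that $\|\Psi\|$ is finite and that $\|J_s\Psi\|$ and $\|J_sJ_{s'}\Psi\|$ are bounded functions of bounded support. This justifies the interchanges of sums and integrals below.

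Multiply (3) by $t$, and sum over the choice of the distinguished variable. The left side becomes $L\partial_LM(\omega\ell)$, and every term on the right acquires a factor $\omega^2$. We take the inner product of $\alpha e^{-rL}\Psi$ with this equation and keep the real part.

The second line of (3) preserves $L$. Before taking the real part, its contribution is
$$
\hbar\omega^2\Big[2\operatorname{Re}\iint(J_{s+s'}\Psi,J_sJ_{s'}\Psi)\,ds\,ds'+(\alpha-1)\int s\|J_s\Psi\|^2ds\Big],
$$
because its first and third terms give complex conjugate integrals. By (6) this is purely imaginary, so **all terms containing $\hbar$ drop out**. This is a continuous version of the self-adjointness of the operator whose eigenfunctions are the Jack polynomials [12, 13].

On the left side, $\prod d\ell_j/\ell_j$ is $dL/L$ times a measure on directions. We integrate by parts in $L$. The boundary term vanishes at $0$ and is nonnegative at $\Lambda$, so the left side is at least $r\mathcal E$.

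The first line of (3) evaluates $M$ only at smaller values of $L$, so the cutoff can be inserted there freely. Put $\phi(s)=\omega^2f(\omega s)e^{-rs}$ for $s>0$, and $\phi(s)=0$ otherwise. We arrive at
$$
r\mathcal E\le\operatorname{Re}(2I_1+I_2+I_3),\tag{8}
$$
where
$$
\begin{aligned}
I_1&=\iint\phi(s-s')(J_s\Psi,J_{s'}\Psi)\,ds\,ds',\\
I_2&=\iint\phi(s+s')(J_sJ_{s'}\Psi,\Psi)\,ds\,ds',\\
I_3&=(\alpha-1)\int s\phi(s)(J_s\Psi,\Psi)\,ds .
\end{aligned}
$$
Since $|\phi(s)|\le e^{-\delta s}$, we have $\int s^2|\phi|^2ds\le1/(4\delta^3)$. The Cauchy–Schwarz inequality then gives
$$
|I_3|\le\frac\delta4\,\mathcal E+\frac{(\alpha-1)^2}{4\delta^4}\|\Psi\|^2.\tag{9}
$$

We bound $2I_1+I_2$ by completing a square, as in the proof of quantum energy inequalities [14]. Let $\hat\phi(x)=\int e^{-ixs}\phi(s)\,ds$. The definition of $f$ gives $\hat\phi(x)=\omega\,w\big((r+ix)/\omega\big)$. Therefore
$$
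r+ix-2\hat\phi(x)=\sqrt{\xi_+}\sqrt{\xi_-},\qquad \xi_\pm=r+ix\pm2\omega,
$$
with principal roots. Both $\xi_\pm$ have real part at least $\delta$. So does $\sqrt{\xi_+}\sqrt{\xi_-}$, because $\cos^2\frac{\theta+\theta'}2\ge\cos\theta\cos\theta'$. Hence
$$
h(x)\equiv\sigma^2-2\operatorname{Re}\hat\phi(x)\ge\frac\delta2,\qquad \sigma\equiv\sqrt{r-\delta/2}.
$$

Define $\kappa\in L^2(\mathbb R)$ by $\sqrt h=\sigma+\hat\kappa$. Then
$$
\kappa(-s)=\overline{\kappa(s)},\qquad(2\sigma\kappa+\kappa*\kappa)(s)=-\phi(s)-\overline{\phi(-s)}.\tag{10}
$$
From $|\hat\kappa'|^2=h'^2/(4h)\le h'^2/(2\delta)$ and Plancherel's theorem,
$$
\int_0^\infty s^2|\kappa|^2ds\le\frac1{2\delta}\int_0^\infty s^2|\phi|^2ds\le\frac1{8\delta^4}.\tag{11}
$$
In particular $\kappa$ is integrable.

For real $u$ put $Y_u=\sigma J_u+\int_0^\infty\kappa(u-s)J_s\,ds$, where $J_u=0$ for $u<0$. Equation (10) gives
$$
\int_{\mathbb R}\|Y_u\Psi\|^2du=\sigma^2\mathcal E-2\operatorname{Re}I_1,\qquad
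2\int_0^\infty Y_{-u}Y_u\Psi\,du=-\iint\overline{\phi(s+s')}\,J_sJ_{s'}\Psi\,ds\,ds' .
$$
For $u>0$ we may apply (7) to $Y_{-u}$. Consequently
$$
0\le\int_0^\infty\|(Y_u+Y_{-u}^*)\Psi\|^2du
=\sigma^2\mathcal E-\operatorname{Re}(2I_1+I_2)+\frac\alpha2\|\Psi\|^2\int_0^\infty s^2|\kappa|^2ds.\tag{12}
$$

Combining (8), (9), (11) and (12), we find
$$
-\partial_r\log\|\Psi\|=\frac{\mathcal E}{\alpha\|\Psi\|^2}\le\frac{c}{4\delta^5},\qquad c\equiv1+\frac{4(\alpha-1)^2}\alpha .
$$
As $r\to\infty$ only $\Psi_0=1$ survives, so $\|\Psi\|\to1$. We integrate from $r$ to infinity and then let $\Lambda\to\infty$. This proves the following estimate.

**Proposition.** *Under (6), for every $\beta>0$ and every value of $|\hbar|$,*
$$
\sum_{k\ge0}\frac1{k!\,\alpha^k}\int_{\mathbb R_+^k}e^{-2rL}\,|M(\omega\ell;\hbar)|^2\prod_j\frac{d\ell_j}{\ell_j}\le\exp\frac{c}{8\delta^4}.\tag{13}
$$

## 3 Connected $k$-point function

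We turn to the Green's functions. We assume that, for some angle $\psi$,
$$
\operatorname{Im}z_j\ge0,\qquad\frac\psi2<\arg(z_j\pm2)<\frac\psi2+\frac\pi2\tag{14}
$$
for all $j$ and both signs. Here $z_j\ne\pm2$, and the arguments are taken in $[0,\pi]$. Constants $C$ may now depend on $\beta$, $k$, $\psi$ and the $z_j$.

### 3.1 Complex $N$

In the half-plane $|\arg N+\psi|<\pi/2$, choose
$$
\omega=\exp i\Big(\frac{\arg N}2-\frac\pi4\Big).
$$
Then $\omega^2/N$ is imaginary. By (14), the numbers $\omega(z_j\pm2)$ stay in a compact subset of the open right half-plane. Thus $\operatorname{Re}\omega z_j\ge2|\operatorname{Re}\omega|+2\delta$ for some $\delta>0$ independent of $N$. Define
$$
R(N)=\omega^k\int_{\mathbb R_+^k}e^{-\omega\sum z_j\ell_j}\,M(\omega\ell;1/N)\,d\ell.\tag{15}
$$

By (13) and the Cauchy–Schwarz inequality, the integral of the modulus over the shell $p-1\le L<p$ is at most $Cp^ke^{-\delta p}$. After the substitution $\omega\ell_j=e^{-i\pi/4}N^{1/2}s_j$, the integrand is holomorphic in $N$ and the integral converges locally uniformly. Hence $R$ is holomorphic and bounded in the half-plane.

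Next fix $\omega$, and let $R_p(\hbar)$ be the contribution of the $p$-th shell with $1/N$ replaced by a free variable $\hbar$. By (4), it is entire of exponential type at most $Cp^2$. By (13), it is bounded by $Cp^ke^{-\delta p}$ on the whole line $\hbar\omega^2\in i\mathbb R$.

Bernstein's inequality [15, chapter 11] states that an entire function of exponential type $\tau$, bounded by $X$ on a line, has its $m$-th derivative bounded by $X\tau^m$ on that line. Summing over the shells, we obtain
$$
|\partial_\hbar^mR|\le\sum_{p\ge1}Cp^ke^{-\delta p}(Cp^2)^m\le C_1^{\,m+1}(m!)^2,\tag{16}
$$
uniformly in the half-plane and in $m$.

### 3.2 Integer $N$

Suppose also that $|\psi|<\pi/2$, so that the half-plane contains the positive integers. We claim that at these points
$$
R(N)=\Big\langle\prod_{j=1}^k\Big(\operatorname{Tr}\frac1{z_j-H}-Nw(z_j)\Big)\Big\rangle.\tag{17}
$$

First let all $\operatorname{Im}z_j>0$, and consider
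$$
\Phi(\tau)=\tau^k\int_{s_j\ge0,\ \sum s_j\le1}e^{-\tau\sum z_js_j}M(\tau s;1/N)\,ds .
$$
By (4) it is entire of order at most two. Along $\arg\tau=-\pi/4$ it tends to $R(N)$. Along $\arg\tau=-\pi/2$ it tends to the right side of (17), because $(z-x)^{-1}=\int_0^{-i\infty}e^{-t(z-x)}dt$.

The angle between these rays is less than $\pi/2$. By the Phragmén–Lindelöf theorem $\Phi$ is bounded between them, and by Lindelöf's theorem the two limits coincide. This proves (17) for nonreal energies. Since (15) is continuous in the $z_j$, it also gives the boundary values at $z_j+i0$.

### 3.3 Borel sum

Every subfamily of the $z_j$ satisfies (14). By the moment–cumulant formula, $G_C$ is $N^{-k}$ times a fixed polynomial in the moments (17) of these subfamilies, plus $w(z_1)$ when $k=1$. We use this expression and (15) to define $G_C$ for complex $N$.

By Leibniz's rule, $G_C$ obeys a bound of the form (16) for $|N|>\epsilon$, for every $\epsilon>0$. All its $\hbar$-derivatives are therefore Lipschitz in a half-disc and have limits at $\hbar=0$. Taylor's formula gives
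$$
\Big|G_C-\sum_{g<m}G^{(g)}N^{-g}\Big|\le C_\epsilon^{\,m+1}\,m!\,|N|^{-m}\qquad\text{for }\operatorname{Re}(Ne^{i\psi})>\epsilon,\ m\ge0.\tag{18}
$$
For $|\psi|<\pi/2$ the coefficients are those of (2), by (17) and uniqueness of asymptotic expansions.

We now use the Nevanlinna–Sokal theorem [16]. If a holomorphic function satisfies (18), then its Borel transform converges near the origin and continues analytically along the ray $\arg\zeta=\psi$. Moreover, the Borel integral converges absolutely to the function throughout the half-plane in (18). Since $\epsilon$ is arbitrary, we conclude as follows.

**Theorem 1.** *Let $\beta>0$ and $k\ge1$, and let $z_1,\dots,z_k$ satisfy (14) with $|\psi|<\pi/2$. Then $B$ converges near the origin and continues analytically along $\arg\zeta=\psi$. For every integer $N\ge1$,*
$$
G_C(z_1,\dots,z_k)=N\int_0^{\infty e^{i\psi}}e^{-N\zeta}B(\zeta)\,d\zeta.\tag{19}
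$$

Here we list three cases covered by the assumption.

1. If all $\operatorname{Re}z_j>2$ and $\operatorname{Im}z_j>0$, we may take $\psi=0$. This is ordinary Borel summation.
2. If all $z_j$ are real and exceed $2$, any $-\pi/2<\psi<0$ is allowed. By complex conjugation, a ray just above the real axis gives the prescription $z_j-i0$ of [3].
3. Let $k=1$, and let $z$ lie in the closed first quadrant with $|z|>2$. The segment $[-2,2]$ subtends an acute angle at $z$, and $\arg(z-2)<3\pi/4$. Hence an admissible $\psi$ exists. The symmetries $z\to\bar z$ and $z\to-z$ give the other quadrants.

As a check, set $\hbar=0$ and $T=\emptyset$ in (3). The Laplace transform gives $G^{(1)}(z)=(\alpha-1)w/y^2$, in agreement with the first corrections found in [3].

## 4 One-point function

From now on $k=1$ and $z>2$ is real. We put
$$
A=\int_2^z\sqrt{x^2-4}\,dx=\frac{w^{-2}-w^2}2+2\log w,\qquad S_b=\frac{\Gamma(1+b)}{2\pi}\,w^{1-b}y^{1-3b}.
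$$

### 4.1 Level density

Every $-\pi<\psi<0$ satisfies (14). Hence (15) defines a holomorphic function $R^+$ on $-\pi/2<\arg N<3\pi/2$, bounded on closed subsectors. Let $R^-(N)=\overline{R^+(\bar N)}$. This is the integral (15) with $\omega=e^{i(\arg N/2+\pi/4)}$. Define
$$
\rho_\beta(z;N)=\frac{R^-(N)-R^+(N)}{2\pi iN},\qquad\operatorname{Re}N>0.\tag{20}
$$
By (17), at integer $N$ this is the exact level density, normalized to total mass one.

For fixed $z>2$ and integer $N\to\infty$, Forrester [17] obtained
$$
\rho_\beta(z;N)=(1+o(1))\,S_b\,(bN)^{-b}e^{-bNA}.\tag{21}
$$
This is the combination of his eqs. (2.5), (2.9) and (3.10) in our normalization, and it rests on the asymptotics of linear statistics in [5]. It shows in particular that $R^+$ and $R^-$ have the same expansion, so the $G^{(g)}(z)$ are real.

We need (21) for real $N$. Choose $\theta<\pi/2$ such that $\gamma\equiv2bA\cot\theta<\pi$. The function
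$$
\Delta(N)=(bN)^be^{bNA}\rho_\beta(z;N)
$$
satisfies $|\Delta(N)|\le Ce^{2bA\operatorname{Re}N}$ in the sector $|\arg(N-1)|\le\theta$.

Cartwright's theorem [15, chapter 10] applies to a function of exponential type in a sector around the positive axis whose indicator is at most $a\cos\vartheta+a'|\sin\vartheta|$ with $a'<\pi$. It states that if the function is bounded on the positive integers, then it is bounded on the positive axis. Thus $\Delta$ is bounded on $[1,\infty)$.

Applying the Phragmén–Lindelöf theorem to $\Delta(N)e^{\pm i\gamma N}$ in the two halves of the sector gives $|\Delta(N)|\le Ce^{\gamma|\operatorname{Im}N|}$. The translates $\Delta(N+p)$, with integer $p\to\infty$, therefore form a normal family on every compact set. Each limit is entire, has type less than $\pi$, and equals $S_b$ at all integers. By Carlson's theorem it is constant. Hence (21) holds as $N\to\infty$ through real values.

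### 4.2 Dispersion relation

Let $g\ge2$. Integrate $N^{g-2}R^+(N)$ around a large upper half-disc, and $N^{g-2}R^-(N)$ around the corresponding lower half-disc. The origin contributes nothing, because $R^\pm$ are bounded there. Since $R^\pm\sim\sum_{m\ge1}G^{(m)}N^{1-m}$ uniformly on the arcs, the two arcs together tend to $2\pi iG^{(g)}$. Therefore
$$
G^{(g)}(z)=\frac1{2\pi i}\int_{-\infty}^\infty N^{g-2}\big(R^-(N)-R^+(N)\big)\,dN .
$$
On the negative axis, the duality (5) reads $R^\pm_\beta(e^{\pm i\pi}\alpha N)=-\alpha R^\mp_{4/\beta}(N)$ for $N>0$. Inserting (20), we get
$$
G^{(g)}(z)=\int_0^\infty N^{g-1}\rho_\beta(z;N)\,dN+(-\alpha)^g\int_0^\infty N^{g-1}\rho_{4/\beta}(z;N)\,dN.\tag{22}
$$

A bounded range of $N$ contributes at most $C^g$ to either integral. Applying (21) to the remaining range gives, as $g\to\infty$,
$$
G^{(g)}(z)=(1+o(1))\,S_bA^{b}\,\frac{\Gamma(g-b)}{(bA)^g}+(1+o(1))\,S_{1/b}A^{1/b}\,\frac{\Gamma(g-1/b)}{(-A)^g}.\tag{23}
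$$

Equation (22) also yields
$$
B''(\zeta)=\int_0^\infty Ne^{N\zeta}\rho_\beta\,dN+\alpha^2\int_0^\infty Ne^{-\alpha N\zeta}\rho_{4/\beta}\,dN .
$$
By (21), the first integral is holomorphic for $\operatorname{Re}\zeta<bA$, and a sufficiently high derivative of it diverges as $\zeta\uparrow bA$. The second is holomorphic for $\operatorname{Re}\zeta>-A$ and is singular at $-A$ in the same way. Finally, (18) continues $B$ along every ray with $-\pi<\psi<0$, and conjugation gives the rays with $0<\psi<\pi$. We have proved the following.

**Theorem 2.** *Let $\beta>0$ and $z>2$. The coefficients of the one-point function satisfy the exact relation (22) for $g\ge2$, with $\rho$ defined by (20), and have the asymptotics (23). Their Borel transform is holomorphic in*
$$
\mathbb C\setminus\big((-\infty,-A]\cup[\beta A/2,\infty)\big)
$$
*and is singular at both $-A$ and $\beta A/2$.*

Thus the series diverges, and the ray in (19) cannot be taken along the positive axis when $z$ is real. Relation (22) is an analogue of the Bender–Wu relation for the anharmonic oscillator [18]. The matrix size replaces the inverse coupling, and the tail of the level density replaces the decay rate.

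## 5 Orthogonal, unitary and symplectic ensembles

Finally we compare Theorem 2 with the replica calculation. In our normalization, each eigenvalue $u$ of the auxiliary matrix $Q$ of [3] has the action $bN[u^2/2+\log(z-u)]$. The saddle point kept there is $u=w$, and the discarded one is $u=1/w$. Their actions differ by exactly $bNA$.

For the GOE, eq. (23) becomes
$$
G^{(g)}(z)\sim\frac14\sqrt{\frac{wA}{\pi y}}\;\Gamma\big(g-\tfrac12\big)\Big(\frac2A\Big)^g .
$$
The rate of divergence is thus set by the action of the discarded saddle point.

For the GUE, the two terms of (22) cancel at odd $g$ and add at even $g$. For even $g\ge2$,
$$
G^{(g)}(z)=2\int_0^\infty N^{g-1}\rho_2(z;N)\,dN\sim\frac{\Gamma(g-1)}{\pi(z^2-4)A^{g-1}} .
$$

For the GSE, the second term of (23) dominates:
$$
G^{(g)}(z)\sim\frac14\sqrt{\frac{wA}{\pi y}}\;\Gamma\big(g-\tfrac12\big)\Big(-\frac1A\Big)^g .
$$
Moving eigenvalues of $Q$ to $1/w$ changes the action only by positive multiples of $bNA$. Hence the singularity at $-A$, which dominates for every $\beta>2$, corresponds to none of these bosonic saddle points. In (22) it comes from the level density of the dual ensemble.

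## 6 Concluding remarks

We have shown, for every $\beta>0$ and under the angular condition of Theorem 1, that the wide correlators equal the Borel sums of their $1/N$ expansions at every finite $N$. No separate contribution from the second saddle point has to be added. For real energies above the spectrum, the sign of $i0$ is recorded by the side of the real axis on which the Borel ray lies.

The exact correlators are analytic in the upper half-plane. One may therefore sum first and then continue the energies towards the spectrum, and this recovers the exact functions with their oscillations. The oscillations are lost when the continuation is done term by term.

We have not proved summability for correlators with energies on opposite sides of the real axis, or for the one-point function with $|z|\le2$. The estimate (13) uses a single direction $\omega$ for all variables and straight rays of integration, and these cases would need a further argument.
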